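# The sample complexity of multi-target detection is σ⁶ without well-separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-target detection (MTD), a signal is estimated from one noisy measurement that contains many randomly transformed copies of it at unknown locations. Balanov, Kreymer and Bendory studied three MTD models: circular translations, planar rotations, and no group action. They obtained matching bounds for the first model with well-separated copies, and conjectured the missing bound in each of the other two. We prove that the sample complexity is of order $\sigma^6$ in all three, where $\sigma^2$ is the noise variance, for adversarial locations that need not be well separated. Under circular translations, and under rotations of a Fourier–Bessel image, the copies may even overlap. Without a group action, it suffices that the copies are disjoint and that a fixed fraction of them is followed by one empty entry. Disjointness alone does not suffice.

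## I. Introduction

We consider the MTD model [2]. For a signal $x\in\mathbb R^L$, one observes

$$y=z+\sigma\xi\in\mathbb R^{LM},\qquad z=\sum_{i=0}^{N-1}(g_i\cdot x)[\,\cdot-r_i].\tag{I.1}$$

Here $\xi$ is standard Gaussian noise, the $g_i$ are i.i.d. with law $\rho$ on a compact group $G$, and the locations $r_i$ are deterministic and unknown. We call $s=\sum_i\delta_{r_i}$ the *placement*. The question is how large $N$ must be to estimate the orbit of $x$ when $\sigma$ is large.

**Motivation: Cryo-EM.** MTD is a simplified model of reconstructing a molecule from cryo-electron micrographs that are too noisy for particle picking [3]. Most of its theory assumes a full signal length of empty space between copies. Autocorrelations at short lags then do not see the placement. In a crowded micrograph they do, and the placement is a nuisance parameter whose dimension grows with the data.

**Earlier work.** Balanov, Kreymer and Bendory [1] derived lower bounds by reduction to multi-reference alignment (MRA). Their upper bounds, for well-separated copies, rest on the identifiability results of [2], [4]. They conjectured an upper bound $\sigma^6$ for $G=SO(2)$ and a lower bound $\sigma^6$ for $G=I$.

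For rotations, Balanov, Bendory and Edidin [8] later obtained the upper bound $\sigma^{10}$. It requires well-separated copies and an image that does not vanish on the boundary of its disc. Little et al. [9] gave recovery guarantees for well-separated translates of a function.

Closely spaced copies were treated for Poisson locations in [2], and numerically for general spacings in [5], [6]. Abraham et al. [7] reduced random, mixing, non-overlapping placements to an i.i.d. model, and gave numerical evidence that three moments suffice there. The general lower bounds of [10] concern i.i.d. samples.

**Contribution.** We determine the exponent in all three models of [1].

| Model | Earlier bounds [1], [8] | This paper |
|---|---|---|
| $\mathbb Z_L$, uniform | $\sigma^6$, upper bound only if well separated | $\Theta(\sigma^6)$, overlaps allowed |
| $SO(2)$, uniform | lower bound $\sigma^6$; upper bound $\sigma^{10}$ under the conditions above | $\Theta(\sigma^6)$ for Fourier–Bessel images, overlaps allowed |
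| $G=I$ | upper bound $\sigma^6$ if well separated; MRA gives only the lower bound $\sigma^2$ | $\Theta(\sigma^6)$ if a fixed fraction of the gaps is nonzero |

We also raise the lower bound for an unknown non-uniform law on $\mathbb Z_L$ from $\sigma^4$ to $\sigma^6$.

Section II gives definitions. Sections III and IV contain the tools for the upper and lower bounds. Section V states the main results, and Section VI lists what remains open. All proofs are in the appendix.

## II. Preliminaries

### A. Assumptions on the MTD model

The noise level $\sigma\ge1$ is known. The density $\gamma>0$ is fixed, $M=\lceil N/\gamma\rceil$, and every copy lies inside the observation.

In two dimensions the signal is an image $f$ supported on the unit disc. We observe $z=\sum_i(g_i\cdot f)(\cdot-r_i)$, with $r_i\in\mathbb R^2$, in Gaussian white noise of level $\sigma$ on a square of area $M$, as in [8]. In the *pixel model* of mesh $\tau$, the $r_i$ lie in $\tau\mathbb Z^2$, and $z$ is observed on that grid with i.i.d. $\mathcal N(0,\sigma^2)$ noise.

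**Definition II.1 (Placements).**

- A placement has *multiplicity* $\Lambda$ if each point lies in at most $\Lambda$ of the intervals, or open discs, occupied by the copies. It is *non-overlapping* if $\Lambda=1$.
- It is *well separated* if its locations are at least two signal diameters apart.
- In one dimension, it is *$\beta$-gapped* if it is non-overlapping and, for at least $\beta N$ indices $i$, no copy starts at $r_i+L$.

In particular, locations at least $L+1$ apart form a 1-gapped placement.

### B. Sample complexity definition

Let $d(x,x')=\min_g\|g\cdot x'-x\|$. For a signal class $\Theta$ and a placement class $\mathcal S$, put

$$\mathsf{MSE}^*(\sigma^2,N)=\inf_{\hat x}\ \sup_{x\in\Theta,\ s\in\mathcal S}\frac{\mathbb E\,d(\hat x,x)^2}{\|x\|^2}.$$

**Definition II.2 (Sample complexity).** $N^*(\sigma^2,\epsilon)$ is the least $N_0$ such that $\mathsf{MSE}^*(\sigma^2,N)\le\epsilon$ for all $N\ge N_0$.

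Constants $c,C>0$ may depend on the fixed parameters of the model, but not on $\sigma$, $N$ or the placement. We always take $N$ larger than such a constant. Our signal classes are compact and exclude zero, so the normalization by $\|x\|^2$ affects only constants.

## III. Autocorrelation analysis

We use autocorrelations at all lags. For filters $h=(h_1,\dots,h_d)$ with $d\le3$, define

$$A_{x,s}(h)=\frac1N\,\mathbb E\int\prod_{j=1}^d(h_j*z)(u)\,du,$$

where the integral is a sum on a grid. Shifted deltas give the usual autocorrelations.

Extend $y$ by zero and put $y_j=h_j*y$. Let $n_{jk}(u)$ be the known covariance of the noise parts of $y_j(u)$ and $y_k(u)$. For $d=1,2,3$, let $\hat A(h)$ be $N^{-1}$ times the integral of

$$y_1,\qquad y_1y_2-n_{12},\qquad y_1y_2y_3-n_{12}y_3-n_{13}y_2-n_{23}y_1,$$

respectively.

**Proposition III.1.** *For bounded signals and placements of multiplicity $\Lambda$,*
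$$\mathbb E|\hat A(h)-A_{x,s}(h)|^2\le C\sigma^6/N.$$
*On a grid this holds uniformly over all shifted deltas $h_j$. In the continuum it holds for real $h_j\in C_c(\mathbb R^2)$, with $C$ depending on $h$.*

The next statement adapts [1, Proposition III.4] to autocorrelations that depend on the placement.

**Proposition III.2.** *Let $\Theta$ be a compact set of nonzero images in a finite-dimensional, rotation-invariant space of bounded functions on the disc. Assume that $f,f'\in\Theta$ lie in the same orbit whenever there are finite placements $s_n,s_n'$ of multiplicity $\Lambda$ with*

$$A_{f,s_n}(h)-A_{f',s_n'}(h)\to0\quad\text{for all }d\le3\text{ and }h_j\in L^1(\mathbb R^2).\tag{III.1}$$

*Then $N^*(\sigma^2,\epsilon)\le C_\epsilon\sigma^6$ for every $\epsilon>0$, over the placements of multiplicity $\Lambda$.*

## IV. The multi-reference alignment model and beyond

### A. Reduction to MRA

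Revealing a non-overlapping placement turns MTD into MRA, where one sees $N$ independent samples $g_i\cdot x+\sigma\xi_i$. The next bound is known: it combines the reduction of [1] with the moment matching of [12], [13]. The signal classes are defined in Section V.

**Proposition IV.1.** *Let $\rho$ be uniform, let $\Theta$ be a nonempty class $\Theta_{\rm cyc}$ or $\Theta_{\rm rot}$, and let $\mathcal S$ contain a non-overlapping placement. Then $\mathsf{MSE}^*\ge c\min(1,\sigma^6/N)$. This also holds in the pixel model.*

### B. A lower bound caused by the unknown locations

For $G=I$, MRA is plain averaging, so a different argument is needed. Write $\check x[j]=x[L-1-j]$ and $\check\rho(g)=\rho(-g)$.

**Proposition IV.2.** *Fix $x\in\mathbb R^L$, any law $\rho$ on $\mathbb Z_L$, an integer $D\ge L$, and $\gamma<L/D$. Let $N\le c\sigma^6$. There are two priors on placements of exactly $N$ copies, with locations at least $D$ apart, such that the laws of $y$ under $(x,\rho)$ with the first prior and under $(\check x,\check\rho)$ with the second are within total variation $1/2$.*

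The proof shows that, for a suitable prior, the whole measurement is close to a stationary Gaussian vector. The law of such a vector is invariant under reversal.

## V. Sample complexity bounds

Fix $\kappa\in(0,1)$ and $\Lambda\ge1$. All signal classes are assumed nonempty.

### A. One-dimensional MTD with circular translations

Let $L\ge3$, let $X[k]$ be the DFT of $x$, and put

$$\Theta_{\rm cyc}=\{x:\ \|x\|\le1/\kappa,\ |X[k]|\ge\kappa\text{ for }k\ne0\}.$$

**Theorem V.1.** *Let $\rho$ be uniform on $\mathbb Z_L$. Over $\Theta_{\rm cyc}$ and all placements of multiplicity $\Lambda$, a linear-time estimator has risk at most $C\sigma^3/\sqrt N$. Hence, for $\gamma<1$ and small $\epsilon$,*

$$c\,\sigma^6/\epsilon\le N^*(\sigma^2,\epsilon)\le C\sigma^6/\epsilon^2.$$

This removes the separation hypothesis from [1, Proposition V.1].

For non-uniform $\rho$, the lower bound noted in [1] is $\sigma^4$, inherited from MRA [11]. Proposition IV.2 raises it to $\sigma^6$ whenever the model contains pairs $(x,\rho)$ and $(\check x,\check\rho)$ with $\check x$ outside the orbit of $x$. This covers an unknown $\rho$ and a known symmetric $\rho$, even for well-separated copies.

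### B. MTD with two-dimensional rotations

Let $\lambda_{kq}$ be the $q$-th positive zero of the Bessel function $J_{|k|}$. Fix $K\ge2$, $Q_0\ge0$ and $Q_1,\dots,Q_K\ge1$. A real Fourier–Bessel image is

$$f(r,\theta)=\mathbf 1_{r<1}\sum_{|k|\le K}\sum_{q=1}^{Q_{|k|}}a_{kq}J_{|k|}(\lambda_{kq}r)e^{\mathrm ik\theta},\qquad a_{-k,q}=\overline{a_{kq}}.$$

Let $\Theta_{\rm rot}$ consist of those with $\|f\|_2\le1/\kappa$ and $|a_{kq}|\ge\kappa$ for $k\neq0$.

**Theorem V.2.** *Let $\rho$ be uniform on $SO(2)$ and $\Theta=\Theta_{\rm rot}$.*

1. *Over all placements of multiplicity $\Lambda$, for $\gamma<1/4$ and small $\epsilon$,*
$$c\,\sigma^6/\epsilon\le N^*(\sigma^2,\epsilon)\le C_\epsilon\sigma^6.$$
2. *Consider the pixel model with any sufficiently small fixed mesh, at a density that admits well-separated placements. Over those placements, $\mathsf{MSE}^*\asymp\min(1,\sigma^6/N)$.*

This proves the conjecture of [1, Section V-B] for the Fourier–Bessel basis.

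The placement enters the first three autocorrelations only together with the rotational average of $f$. The Fourier transform of that average vanishes on infinitely many known circles. We show that the power spectrum and bispectrum on these circles are unaffected by the placement and determine the non-radial part of $f$. A second argument then recovers the radial part.

### C. MTD with a one-dimensional single signal

Let $L\ge2$, $\kappa\le1/(3L)$ and $\beta\in(0,1]$. Put

$$\Theta_{\rm id}=\Big\{x:\ \|x\|\le1/\kappa,\ \min_j|x[j]|\ge\kappa,\ \min_{\omega\in\mathbb R}\Big|\sum_jx[j]e^{-\mathrm ij\omega}\Big|\ge\kappa\Big\}.$$

Almost every signal belongs to this class for some $\kappa$.

**Theorem V.3.** *Let $G=I$ and $\Theta=\Theta_{\rm id}$.*

1. *Over all $\beta$-gapped placements, $\mathsf{MSE}^*\le C\sigma^6/N$.*
2. *Let $D\ge L$ and $\gamma<L/D$. Over the placements with locations at least $D$ apart, $\mathsf{MSE}^*\ge c$ for $N\le c\sigma^6$.*
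3. *Let $\gamma<1$. Over all non-overlapping placements, $\mathsf{MSE}^*\ge c$ for every $N$ once $\sigma\ge C$. If the error is measured up to circular shifts, the risk is at most $C\sigma^3/\sqrt N$.*

*In particular, for $\beta$-gapped placements, $\gamma<L/(L+1)$ and small $\epsilon$,*
$$c\,\sigma^6\le N^*(\sigma^2,\epsilon)\le C\sigma^6/\epsilon.$$

Part 2 proves the conjecture of [1, Section V-C], including the well-separated case $D=2L$. The estimator in part 1 does not use $N$, and its analysis needs only $M\le CN$. Conditioning on the placement therefore also gives the upper bound $\sigma^6$ for the geometric spacings of [7].

**Remark V.4.** The Fourier condition in $\Theta_{\rm id}$ is not needed for well-separated copies [1]. Here, a method based on three autocorrelations at fixed lags cannot simply drop it. Take $L\ge4$ even and $x[j]=\sin(2\pi(j+1)/(L+1))$, and place copies with period $L+1$. All entries of $x$ are nonzero, but $z$ is a pure sinusoid. So $x$ and $-x$ have the same first three autocorrelations up to $O(1/N)$.

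## VI. Outlook

**Dependence on the accuracy.** The exponent of $\sigma$ is sharp in all three models. The upper and lower bounds match in $\epsilon$ only in Theorem V.2(2). The constant $C_\epsilon$ in Theorem V.2(1) comes from compactness and is not explicit.

**Other image models.** For arbitrary planar placements we work in the continuum and use frequencies above the largest $\lambda_{kq}$. We do not treat such placements on a fixed pixel grid. Nor do we treat other steerable bases or tomographic projections.

**Algorithms.** Only the estimator of Theorem V.1 is shown to be efficient. The estimator of Theorem V.3 minimizes a nonconvex function of $L$ variables.

## Appendix: Proofs

### A. Proof of Proposition III.1

Given the $g_i$, the integrand of $\hat A$ has mean $\prod_j(h_j*z)(u)$, so $\hat A$ is unbiased. The integrand has second moment at most $C\sigma^6$ and vanishes outside a set of measure $CN$.

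Its values at $u$ and $u'$ are independent unless they share noise or a copy. For each $u$, this happens on a set of $u'$ of measure at most $C$. For shifted deltas that set is a union of at most nine sets of bounded diameter, whatever the shifts. The variance is therefore at most $CN\sigma^6/N^2$. ∎

### B. Proof of Proposition III.2

Bounded multiplicity gives $\|z\|_\infty\le C\|f\|$ and $\|z\|_1\le CN\|f\|$. Hence, uniformly in $s$,

$$|A_{f,s}(h)|\le C\prod_j\|h_j\|_1,\qquad|A_{f,s}(h)-A_{f',s}(h)|\le C\|f-f'\|\prod_j\|h_j\|_1.$$

Choose tuples $h^{(1)},h^{(2)},\dots$ of real $C_c$ filters that are dense among the real $L^1$ tuples of each length $d\le3$.

We claim that for each $\delta>0$ there is a $J$ with the following property. If $A_{f,s}$ and $A_{f',s'}$ agree within $1/J$ on the first $J$ tuples, then $d(f,f')<\delta$. Otherwise, take a counterexample for each $J$, and pass to a subsequence along which both images converge. By the bounds above and multilinearity, the limits satisfy (III.1). They are also at distance at least $\delta$, a contradiction.

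Now output any $f'\in\Theta$ for which some admissible placement matches the first $J$ values of $\hat A$ within $1/(2J)$. If there is none, output a fixed element of $\Theta$. By Proposition III.1 and Chebyshev's inequality, the true pair matches with probability at least $1-C_J\sigma^6/N$. The risk is thus at most $C\delta^2+C_J'\sigma^6/N$. ∎

### C. Proof of Proposition IV.1

Fix a signal in $\Theta$ and a small $\vartheta>0$. Multiply $X[1]$, or all the coefficients $a_{2q}$, by $e^{\mathrm i\vartheta}$, and the conjugate coefficients by $e^{-\mathrm i\vartheta}$. The new signal is in $\Theta$, at orbit distance at least $c\vartheta$.

Randomly transformed copies of the two signals have equal means and covariances. Their $k$-th central moment tensors satisfy $\|M_k-M_k'\|\le C^k\vartheta$. Both facts survive sampling on a grid.

After centering, Jensen's inequality bounds each noisy density below by $e^{-C/\sigma^2}$ times the density of the noise. Expanding the Gaussian kernel then gives, for one sample,

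$$\chi^2\le e^{C/\sigma^2}\sum_{k\ge3}\frac{\|M_k-M_k'\|^2}{k!\,\sigma^{2k}}\le\frac{C\vartheta^2}{\sigma^6}.$$

Apply Le Cam's two-point bound with $\vartheta=c\min(1,\sigma^3/\sqrt N)$. ∎

### D. Proof of Proposition IV.2

**The prior.** Put $n=LM$, $n_0=n-2-ND$ and $p=N/(N+n_0)$. Since $\gamma<L/D$, the number $p$ stays in a compact subset of $(0,1)$.

Let $(\omega_t)_{0\le t<n}$ be a stationary Markov chain whose states are $0$ and the pairs $(g,j)$ with $g\in\operatorname{supp}\rho$ and $0\le j<D$. Its transitions are as follows.

- From $(g,j)$ with $j<D-1$, it moves to $(g,j+1)$.
- From $0$ or $(g,D-1)$, it moves to $(g',0)$ with probability $p\rho(g')$, and to $0$ with probability $1-p$.

Set $z_t=(g\cdot x)[j]$ if $\omega_t=(g,j)$ with $j<L$, and $z_t=0$ otherwise.

Let $E$ be the event that $\omega_0=\omega_{n-1}=0$ and exactly $N$ copies occur. Since $N$ is a mode of $\mathrm{Bin}(N+n_0,p)$,

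$$\Pr(E)=\Pr(\omega_0=0)\binom{N+n_0}{N}p^N(1-p)^{n_0+1}\ge c/n.$$

Given $E$, the placement is admissible and the $g_i$ are i.i.d. and independent of it. Let $\mathbb P$ be the law of $y=z+\sigma\xi$ given $E$.

Let $\mu$ and $\Sigma$ be the *unconditional* mean and covariance of $z$, and put $\mathbb Q=\mathcal N(\mu,\sigma^2I+\Sigma)$. We will show that, for $\sigma\ge C$,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\Big(\frac n{\sigma^6}+\frac{\log n}{\sigma^2}+n^{3/2}e^{-c\sigma^2}\Big).\tag{A.1}$$

This implies the proposition. The vector $\mu$ is constant and $\Sigma$ is symmetric Toeplitz, so $\mathbb Q$ is invariant under reversing the coordinates. The reversal $\check{\mathbb P}$ of $\mathbb P$ is a mixture of admissible MTD laws for $(\check x,\check\rho)$. Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P,\check{\mathbb P})\le2\,\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$

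If $1\le N\le c\sigma^6$ with $c$ small, then $\sigma$ is large and the right side is at most $1/2$.

**Lemma A.1.** *Tilt the law of the chain by $\exp\sum_tV_t(\omega_t)$, where $|V_t|\le\bar V$. There are $C$ and $\theta<1$, depending on $\bar V$ but not on $n$, such that functions $U,U',U''$ of $\omega_i,\omega_j,\omega_k$, each bounded by 1, satisfy*

$$|\mathrm{Cov}(U,U')|\le C\theta^{|i-j|},\qquad|\mathrm{cum}(U,U',U'')|\le C\theta^{|i-j|+|i-k|}.$$

*Proof.* With $r=2D+1$, all $r$-step transition probabilities of the original chain are at least some $c_0>0$. The tilted law is a Markov chain. Its $r$-step transition probability from $a$ to $b$ is proportional, in $b$, to $T(a,b)\beta(b)$. Here $c_0e^{-r\bar V}\le T\le e^{r\bar V}$, and $\beta(b)>0$ is the expected weight of the future.

This probability is at least $c_0e^{-2r\bar V}\beta(b)/\sum_{b'}\beta(b')$ for every $a$. Doeblin's coupling gives exponential decay of the covariance between bounded functions of the past and of the future.

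For the third cumulant, center the three variables and split them at the larger of the two gaps between their indices. The cumulant is a covariance across that gap, whose length is at least $(|i-j|+|i-k|)/4$. ∎

**Reduction to posterior means.** The lemma gives $\|\Sigma\|\le C$. Define

$$m=\mathbb E[z\mid y],\qquad m_E=\mathbb E[z\mid y,E],\qquad\ell=\mu+\Sigma(\sigma^2I+\Sigma)^{-1}(y-\mu).$$

Differentiating the densities gives $\nabla\log(d\mathbb P/d\mathbb Q)=(m_E-\ell)/\sigma^2$. The Gaussian logarithmic Sobolev inequality [17] states that

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac12\|\mathrm{Cov}\,\mathbb Q\|\;\mathbb E_{\mathbb P}\|\nabla\log(d\mathbb P/d\mathbb Q)\|^2.$$

Hence

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\sigma^{-2}\,\mathbb E_{\mathbb P}\|m_E-\ell\|^2.\tag{A.2}$$

Call $y$ *good* if $\|y\|_\infty\le\sigma^2$. The complement has probability at most $2ne^{-c\sigma^2}$, and $\mathbb E_{\mathbb P}\|m_E-\ell\|^4\le Cn^2$. By Cauchy–Schwarz, it contributes at most the last term of (A.1).

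**Comparing $m$ with $\ell$.** The law of the chain given $y$ is the tilt by $V_j=(y_jz_j-z_j^2/2)/\sigma^2$. We have $|V_j|\le C(1+|y_j|)/\sigma^2$, which is bounded for good $y$.

Apply Taylor's formula to the mean of $z_i$ under the tilt $tV$, $0\le t\le1$. The first derivative is a sum of covariances and the second is a sum of third cumulants. By Lemma A.1, for good $y$,

$$\Big|m_i-\mu_i-\frac{(\Sigma y)_i}{\sigma^2}\Big|\le\frac C{\sigma^2}+\frac C{\sigma^4}\sum_{j,k}\theta^{|i-j|+|i-k|}(1+|y_j|)(1+|y_k|).$$

The right side has $L^2(\mathbb P)$ norm at most $C\sigma^{-2}$. Also $\|\ell-\mu-\sigma^{-2}\Sigma y\|\le C\sigma^{-2}\sqrt n+C\sigma^{-4}\|y\|$. Therefore

$$\mathbb E_{\mathbb P}\big[\|m-\ell\|^2\mathbf 1_{\rm good}\big]\le Cn/\sigma^4.\tag{A.3}$$

**Comparing $m_E$ with $m$.** Fix a good $y$ and put $\Delta=m_E-m$. Its entries are bounded. By Lemma A.1, the covariance of $z$ has norm at most some $C_1\ge1$ under each tilt $V_j+t\Delta_jz_j$ with $0\le t\le1$. Together with Jensen's inequality on $E$, this gives

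$$\log\Pr(E\mid y)+t\|\Delta\|^2\le\log\mathbb E\big[e^{t\langle\Delta,z-m\rangle}\mid y\big]\le\tfrac12C_1t^2\|\Delta\|^2.$$

Taking $t=1/C_1$ yields $\|\Delta\|^2\le2C_1\log(1/\Pr(E\mid y))$. Bayes' rule gives $\mathbb E_{\mathbb P}[1/\Pr(E\mid y)]=1/\Pr(E)$. So, by Jensen's inequality,

$$\mathbb E_{\mathbb P}\big[\|m_E-m\|^2\mathbf 1_{\rm good}\big]\le C\log n.$$

Together with (A.2) and (A.3), this proves (A.1). ∎

### E. Proof of Theorem V.1

The lower bound is Proposition IV.1. For the upper bound we may assume $N\ge\sigma^6$. Let $W=\lceil(N/\sigma^6)^{1/4}\rceil$, and cut the observation into consecutive blocks $b$ of length $LW$. The last block may be shorter, but its length is a multiple of $L$. There are at most $CN/W$ blocks. Define

$$Y_b[k]=\sum_{j\in b}y[j]e^{-2\pi\mathrm ijk/L},$$

$$\hat P_k=\frac1N\Big(\sum_b|Y_b[k]|^2-LM\sigma^2\Big),\qquad\hat B_k=\frac1N\sum_bY_b[1]\,Y_b[k]\,Y_b[-k-1],$$

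with $1\le k\le L-1$ for $\hat P_k$ and $1\le k\le L-2$ for $\hat B_k$. Their targets are $P_k=|X[k]|^2$ and $B_k=X[1]X[k]\overline{X[k+1]}$.

**Bias.** Write $Y_b=V_b+R_b$. The term $R_b$ comes from the at most $2\Lambda$ copies that cross an end of $b$. It is bounded and independent of $V_b$. The term $V_b[k]$ is the noise plus

$$X[k]\sum_ie^{-2\pi\mathrm ik(r_i+g_i)/L},$$

summed over the $N_b$ copies inside $b$. The residues $r_i+g_i$ are independent and uniform modulo $L$, whatever the placement. Hence, for nonzero $k,k'$, we have $\mathbb EV_b[k]=0$, and $\mathbb EV_b[k]V_b[k']=0$ unless $k+k'\equiv0$.

The frequencies $1,k,-k-1$ and their pairwise sums are all nonzero modulo $L$. Consequently

$$\mathbb E|Y_b[k]|^2=N_bP_k+\sigma^2|b|+O(1),\qquad\mathbb E\,Y_b[1]Y_b[k]Y_b[-k-1]=N_bB_k+O(1).$$

Since $\sum_bN_b=N-O(N/W)$, both biases are $O(1/W)$.

**Variance.** As $N_b\le\Lambda W$, we have $\mathbb E|Y_b[k]|^6\le C(W\sigma^2)^3$ for $k\ne0$. Non-adjacent blocks are independent, so both variances are at most $CW^2\sigma^6/N$. The mean squared errors are therefore at most

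$$C(W^{-2}+W^2\sigma^6/N)\le C\sigma^3/\sqrt N.$$

Also, $N^{-1}\sum_jy[j]$ estimates $X[0]$ with mean squared error at most $C\sigma^2/N$.

**Inversion.** We use frequency marching [14]. Let $u_k$ and $b_k$ be the phases of $X[k]$ and $B_k$, as unit complex numbers. Since $u_{L-1}=\bar u_1$,

$$u_1^L=\prod_{k=1}^{L-2}b_k,\qquad u_{k+1}=u_1u_k\bar b_k.$$

The $L$ choices of root correspond to the $L$ circular shifts. Apply these formulas to the estimates, with magnitudes $\sqrt{\max(\hat P_k,0)}$. Invert the DFT, take the real part, and project onto the ball of radius $1/\kappa$. Since $P_k\ge\kappa^2$ and $|B_k|\ge\kappa^3$, the orbit error is at most $C$ times the error in the invariants. ∎

### F. Proof of Theorem V.2

The lower bounds are Proposition IV.1. For $\gamma<1/4$, a square lattice provides a non-overlapping placement.

In this section a hat on a function denotes its Fourier transform. Write $f=f_0+\tilde f$, where $f_0=\mathbb E[g\cdot f]$ is the radial part. Let $F_0$ and $\tilde F$ be their transforms. In polar coordinates, $\tilde F(\nu,\varphi)=\sum_{k\ne0}F_k(\nu)e^{\mathrm ik\varphi}$. Define

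$$\Gamma(\eta_1,\eta_2)=\mathbb E\prod_{j=1}^2(g\cdot\tilde F)(\eta_j),\qquad P(|\eta|)=\Gamma(\eta,-\eta),\qquad B(\eta_1,\eta_2,\eta_3)=\mathbb E\prod_{j=1}^3(g\cdot\tilde F)(\eta_j).$$

The function $B$ is used only on *triangles*, meaning $\eta_1+\eta_2+\eta_3=0$.

Let $\mathcal Z$ be the set of zeros of $J_0$ above any fixed threshold that exceeds all the $\lambda_{kq}$ in the expansion. A *$\mathcal Z$-triangle* is a triangle with all three side lengths in $\mathcal Z$.

Lommel's integral gives

$$F_k(\nu)=\sum_qa_{kq}\,c_{kq}\frac{J_{|k|}(\nu)}{\nu^2-\lambda_{kq}^2},\qquad c_{kq}=2\pi(-\mathrm i)^{|k|}\lambda_{kq}J_{|k|}'(\lambda_{kq})\ne0.\tag{A.4}$$

In particular $F_0=0$ on $\mathcal Z$.

For $\nu\in\mathcal Z$ we have $J_1(\nu)\neq0$, and the Bessel recurrence gives $J_k(\nu)=J_1(\nu)p_k(1/\nu)$. Here $p_0=0$, $p_1=1$ and $p_{k+1}(t)=2ktp_k(t)-p_{k-1}(t)$. For $k\ge1$, $p_k$ is an integer polynomial of degree $k-1$, with the parity of $k-1$. Thus, for $k\ne0$ and $\nu\in\mathcal Z$,

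$$F_k(\nu)=J_1(\nu)\sum_qa_{kq}H_{kq}(\nu),\qquad H_{kq}(\nu)=H_{-k,q}(\nu)=\frac{c_{kq}\,p_{|k|}(1/\nu)}{\nu^2-\lambda_{kq}^2}.$$

We use Siegel's theorem [18, §15.28]: the positive zeros of $J_k$, for integers $k\ge0$, are transcendental, and no two of these functions share a positive zero. It follows that $H_{kq}$ has exactly one positive pole, a simple one at $\lambda_{kq}$. These poles are distinct for distinct $(|k|,q)$.

**Lemma A.2.** *Each $|a_{kq}|^2$ with $k\neq0$ is a fixed linear combination of finitely many values of $P$ on $\mathcal Z$. Each product $a_{k_1q_1}a_{k_2q_2}a_{k_3q_3}$, with nonzero $k_j$ summing to zero, is a fixed linear combination of finitely many values of $B$ on $\mathcal Z$-triangles.*

*Proof.* On a finite-dimensional space, a linear functional that vanishes on the common kernel of a family of functionals is a finite combination of them. So it suffices to examine the kernels.

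For $P$, suppose $\sum_{k\ge1}\sum_{q,q'}t_{kqq'}H_{kq}\overline{H_{kq'}}=0$ on $\mathcal Z$. This rational function of a real variable then vanishes identically. Its double pole at $\lambda_{kq}$ gives $t_{kqq}=0$.

For $B$, let $t$ be a permutation-symmetric array indexed by the triples $(k_j,q_j)_{j\le3}$ in the statement. Suppose that

$$\sum t_{(k_j,q_j)}\prod_{j=1}^3H_{k_jq_j}(\nu_j)e^{\mathrm ik_j\varphi_j}=0\tag{A.5}$$

on all $\mathcal Z$-triangles, where $(\nu_j,\varphi_j)$ are the polar coordinates of the sides. We must show that $t=0$.

*Extension to all triangles.* Rotate so that $\varphi_1=0$, and put $v=e^{\mathrm i\varphi_2}$. Then

$$\nu_3e^{\mathrm i\varphi_3}=-(\nu_1+\nu_2v),\qquad\nu_3^2=(\nu_1+\nu_2v)(\nu_1+\nu_2/v).$$

The function $\nu^{1-k}H_{kq}(\nu)$ is even. So $\nu_3$ times the left side of (A.5) is a rational function of $(\nu_1,\nu_2,v)$.

The gaps in $\mathcal Z$ are bounded. For $\nu_1,\nu_2\in\mathcal Z$, the number of unit $v$ with $\nu_3\in\mathcal Z$ therefore tends to infinity with $\min(\nu_1,\nu_2)$. The numerator thus vanishes identically in $v$ for all large $\nu_1,\nu_2\in\mathcal Z$, and so it is the zero polynomial. Hence (A.5) holds on every triangle that avoids the poles.

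*Residues.* Suppose $t\neq0$, and let $m$ be the largest $|k_j|$ among its nonzero entries. By symmetry, some nonzero entry has frequencies $\pm(m,-k,-l)$, with $k,l\ge1$ and $k+l=m$. Let $q_1,q_2$ be its first two radial indices.

Take the residues of (A.5) at $\nu_1=\lambda_{mq_1}$ and $\nu_2=\lambda_{kq_2}$, with $v$ fixed outside a finite set. Only terms with $|k_1|=m$, $|k_2|=k$ and these radial indices survive. Those with $(k_1,k_2)=\pm(m,k)$ vanish by the maximality of $m$. After removing a common nonzero factor, we are left with

$$U_+(\nu_3)\,w+U_-(\nu_3)\,w^{-1}=0,\qquad w=e^{-\mathrm i(k\varphi_2+l\varphi_3)},$$

where $U_\pm=\sum_qt_{(\pm m,q_1),(\mp k,q_2),(\mp l,q)}H_{lq}$.

Reflecting the triangle fixes $\nu_3$ and inverts $w$. Hence $U_\pm(\nu_3)=0$ whenever $w^4\ne1$. But

$$w^2=v^{-2k}\Big(\frac{\nu_1+\nu_2/v}{\nu_1+\nu_2v}\Big)^l$$

is a nonzero rational function of $v$ that tends to $0$ at infinity. So $w^4=1$ for only finitely many $v$, and $U_\pm\equiv0$. The $H_{lq}$ have distinct poles, so all coefficients of $U_\pm$ vanish. This contradicts the choice of the entry. ∎

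These invariants determine $\tilde f$ up to rotation, as in [15]. Indeed, rotate so that $a_{11}>0$. The products $a_{11}a_{k1}\overline{a_{k+1,q}}$ successively give all coefficients with $k\ge2$. The products $a_{11}a_{1q}\overline{a_{21}}$ then give the remaining $a_{1q}$. On $\Theta_{\rm rot}$ every step is Lipschitz.

**Proof of part 1.** Let $f,f'$ satisfy (III.1), and mark the quantities belonging to $f'$ with primes. By Proposition III.2, it suffices to show that $f'$ is a rotation of $f$.

Let $N_n$ be the number of points of $s_n$, and put $dS_n=(2\pi)^{-2}N_n^{-1}|\hat s_n|^2d\eta$. For a Schwartz function $\phi$,

$$\int|\hat\phi|^2dS_n=N_n^{-1}\|\phi*s_n\|_2^2\le\|\phi*s_n\|_\infty\|\phi\|_1\le C_\phi.$$

Along a subsequence, $S_n$ and $S_n'$ therefore converge vaguely to even, locally finite measures $S$ and $S'$. Write $\|\cdot\|_S$ for the norm of $L^2(S)$.

The function $F_0$ is smooth and vanishes on each circle of radius $\nu\in\mathcal Z$. So, as $W\to\infty$,

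$$\int_{||\eta|-\nu|\le1/W}F_0^2\,dS\le\frac C{W^2}\,S\{0<||\eta|-\nu|\le1/W\}=o(W^{-2}).\tag{A.6}$$

All filters below have $\hat h_j\in C_c^\infty$.

*Step 1: orders one and two.* The case $d=1$ of (III.1) gives $F_0(0)=F_0'(0)$. The field $z$ is $f_0*s_n$ plus a sum of independent centered copies of $\tilde f$. So the case $d=2$ gives

$$F_0^2\,dS+(2\pi)^{-2}P\,d\eta=F_0'^2\,dS'+(2\pi)^{-2}P'\,d\eta.\tag{A.7}$$

Integrate over the ring in (A.6), whose area is of order $1/W$. This shows that $P=P'$ on $\mathcal Z$.

*Step 2: the non-radial part.* Put $c_{jk}(u)=\mathbb E\,(h_j*g\tilde f)(u)\,(h_k*g\tilde f)(u)$. By independence, $A_{f,s_n}(h_1,h_2,h_3)=I_0+I_1+I_2+I_3+I_4$, where

$$I_0=\frac1{N_n}\int\prod_{j=1}^3(h_j*f_0*s_n),$$

$$I_3=\frac1{N_n}\int(h_3*f_0*s_n)(c_{12}*s_n)=\int\hat h_3(-\eta)F_0(\eta)\hat c_{12}(\eta)\,dS_n,$$

$$I_4=(2\pi)^{-4}\iint\hat h_1(\eta_1)\hat h_2(\eta_2)\hat h_3(\eta_3)B(\eta_1,\eta_2,\eta_3)\,d\eta_1d\eta_2,\qquad\eta_3=-\eta_1-\eta_2.$$

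The terms $I_1,I_2$ are obtained from $I_3$ by permuting indices, and

$$\hat c_{12}(\eta)=(2\pi)^{-2}\int\hat h_1(\eta_1)\hat h_2(\eta-\eta_1)\Gamma(\eta_1,\eta-\eta_1)\,d\eta_1.\tag{A.8}$$

Cauchy–Schwarz gives the following bounds, and likewise their permutations:

$$\limsup_n|I_0|\le\sup_n\|h_1*f_0*s_n\|_\infty\,\|\hat h_2F_0\|_S\|\hat h_3F_0\|_S,\qquad\limsup_n|I_3|\le\|\hat h_3F_0\|_S\|\hat c_{12}\|_S.\tag{A.9}$$

Fix a $\mathcal Z$-triangle $(\zeta_1,\zeta_2,\zeta_3)$. Take $\hat h_j(\eta)=\psi(W(\eta-\zeta_j))$, where $\psi\ge0$ is a smooth radial bump in the unit disc with $\psi(0)>0$. Then

$$I_4=W^{-4}\big(c_\psi B(\zeta_1,\zeta_2,\zeta_3)+o(1)\big),\qquad c_\psi>0,$$

and $I_4$ does not change when the triangle is rotated.

Since $F_0(\zeta_1)=0$, the functions $\psi(\cdot)\,WF_0(\zeta_1+\cdot/W)$ are bounded in $C^4$. Hence $|h_1*f_0(u)|\le CW^{-3}(1+|u|/W)^{-3}$. Bounded multiplicity then gives $\|h_1*f_0*s_n\|_\infty\le C/W$. By (A.8), $\hat c_{12}$ is $O(W^{-2})$ and is supported within $2/W$ of $-\zeta_3$.

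Now average over all rotations of the triangle. A given frequency is within $2/W$ of $\pm\zeta_j$ for a fraction $O(1/W)$ of the rotations. With (A.6), this gives

$$\operatorname{avg}\|\hat h_jF_0\|_S^2=o(W^{-3}),\qquad\operatorname{avg}\|\hat c_{jk}\|_S^2=O(W^{-5}).$$

By Cauchy–Schwarz, every bound in (A.9) has average $o(W^{-4})$. The same holds for $f'$. So (III.1) forces $I_4-I_4'=o(W^{-4})$, that is, $B=B'$ on $\mathcal Z$-triangles.

By Lemma A.2 we may rotate $f'$ so that $\tilde f'=\tilde f$. Then $P$, $\Gamma$ and $B$ agree everywhere, and (A.7) becomes

$$F_0^2\,dS=F_0'^2\,dS'.\tag{A.10}$$

*Step 3: a relation linear in $F_0$.* Fix a compact annulus that excludes the origin. Suppose $|\eta_1|=|\eta_2|=\nu$ and $\eta=\eta_1+\eta_2$ lies in the annulus. Then

$$\Gamma(\eta_1,\eta_2)=\Gamma_\nu(\eta):=\sum_{k\ne0}|F_k(\nu)|^2\cos k\alpha,\qquad\text{where }|\eta|=2\nu\sin(\alpha/2).\tag{A.11}$$

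Choose $\nu\in\mathcal Z$ with $P(\nu)>0$, and so large that $K\alpha\le\pi/3$ on the annulus. This is possible by Lemma A.2, since the threshold defining $\mathcal Z$ is arbitrary. Then $\Gamma_\nu\ge P(\nu)/2>0$ on the annulus.

Let $\hat h_3$ be supported in the annulus. Take $\hat h_1(\eta)=\hat h_2(\eta)=\chi(W(|\eta|-\nu))$, where $\chi\ge0$ is a smooth bump on $[-1,1]$ of integral one.

In (A.8), change variables to $(|\eta_1|,|\eta-\eta_1|)$. The two circles meet at two points, where the Jacobian has modulus $\sin\alpha$. Uniformly on the annulus,

$$W^2\hat c_{12}(\eta)\to2(2\pi)^{-2}\,\Gamma_\nu(\eta)/\sin\alpha.$$

For $j=1,2$, (A.6) gives $\|\hat h_jF_0\|_S=o(1/W)$, and (A.8) gives $\|\hat c_{j3}\|_S=O(1/W)$. Also $\|h_3*f_0*s_n\|_\infty\le C$. By (A.9), the upper limits of $|I_0|,|I_1|,|I_2|$ are $o(W^{-2})$, for both images. Moreover $I_4=I_4'$.

Let $n\to\infty$ in (III.1), multiply by $W^2$, and let $W\to\infty$. We obtain

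$$\int\hat h_3(-\eta)\frac{\Gamma_\nu(\eta)}{\sin\alpha}\,\big(F_0\,dS-F_0'\,dS'\big)=0.$$

The weight is smooth and positive, and $\hat h_3$ and the annulus are arbitrary. So $F_0\,dS=F_0'\,dS'$ away from the origin. Combining this with (A.10) and $F_0(0)=F_0'(0)$ gives

$$F_0\,(F_0-F_0')=0\qquad S\text{-almost everywhere}.\tag{A.12}$$

*Step 4: the radial part.* We show that the function in (A.12) vanishes identically. By (A.4), it equals $J_0(|\eta|)^2U(|\eta|^2)/V(|\eta|^2)$ for polynomials $U$ and $V$. Suppose $U\not\equiv0$.

Let $\varpi$ be the uniform probability measure on the unit circle, and put $T=U(-\Delta)(\varpi*\varpi)$, where $\Delta$ is the Laplacian. Then $\hat T=J_0^2U$ vanishes $S$-almost everywhere.

The measure $\varpi*\varpi$ has density $1/(\pi^2r\sqrt{4-r^2})$ for $r=|u|<2$, and zero outside. So $T$ is smooth away from the origin and the circle $r=2$. As $r\uparrow2$, it blows up like $(2-r)^{-1/2-2\deg U}$.

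Take an approximate identity $\phi_m=m^2\phi(m\,\cdot)$ with $\hat\phi\in C_c^\infty$. For each $m$, we have $N_n^{-1}\|\phi_m*T*s_n\|_2^2\to0$. The discs of radius 3 about the points $r_i$ of $s_n$ have bounded overlap. Hence the average over $i$ of

$$\sum_{m\ge1}2^{-m}\min\Big(1,\int_{|u-r_i|<3}|\phi_m*T*s_n|^2\Big)$$

tends to zero. Translate $s_n$ so that a point minimizing this quantity is at the origin.

A subsequence of the translated placements converges vaguely to a counting measure $s_\infty$ of bounded multiplicity, with an atom at the origin. Since $\phi_m*T$ is Schwartz, $\phi_m*T*s_\infty=0$ on $|u|<3$. Letting $m\to\infty$ gives $T*s_\infty=0$ there.

Choose $u_0$ with $|u_0|=2$ whose distance to every atom other than the origin is neither $0$ nor $2$. Only finitely many points of the circle are excluded. Near $u_0$, the distribution $T*s_\infty$ is a positive multiple of $T$ plus a smooth function. It is therefore unbounded, a contradiction.

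Thus $F_0(F_0-F_0')\equiv0$. By symmetry $F_0'(F_0'-F_0)\equiv0$. Adding the two gives $(F_0-F_0')^2\equiv0$, so $f=f'$. ∎

**Proof of part 2.** Let $P^f$ and $B^f$ be defined like $P$ and $B$, with $f$ in place of $\tilde f$. We first find a finite list $\mathcal I(f)$ of their values such that

$$d(f,f')\le C\|\mathcal I(f)-\mathcal I(f')\|\quad\text{on }\Theta_{\rm rot}.\tag{A.13}$$

We have $P^f=P$ on $\mathcal Z$ and $B^f=B$ on $\mathcal Z$-triangles. By Lemma A.2, finitely many of these values determine the orbit of $\tilde f$ in a Lipschitz way, and with it any fixed values of $B$ and $\Gamma$.

If $|\eta_1|=|\eta_2|=\nu\in\mathcal Z$, then

$$B^f(\eta_1,\eta_2,\eta_3)=B(\eta_1,\eta_2,\eta_3)+F_0(\eta_3)\Gamma_\nu(\eta_3).\tag{A.14}$$

Choose finitely many nonzero $\eta_3$ at which the values of $F_0$ determine the $a_{0q}$. Apply Lemma A.2 to $|a_{11}|^2$ with a large threshold. This gives finitely many $\nu\in\mathcal Z$ with $\sum_\nu P(\nu)\ge c$ on $\Theta_{\rm rot}$, and with $K\alpha\le\pi/3$ in (A.11). Hence $\sum_\nu\Gamma_\nu(\eta_3)\ge c/2$. Summing (A.14) over these $\nu$ recovers $F_0(\eta_3)$ in a Lipschitz way, which proves (A.13).

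Define $\mathcal I_\tau(f)$ by replacing the Fourier transform of each $g\cdot f$ with its Riemann sum on $\tau\mathbb Z^2$. Then $\mathcal I_\tau-\mathcal I$ is a rotation-invariant polynomial map of degree at most three, whose coefficients tend to zero with $\tau$. Its Lipschitz constant for $d$ on $\Theta_{\rm rot}$ therefore tends to zero. So (A.13) holds for $\mathcal I_\tau$ when $\tau$ is small.

Each entry of $\mathcal I_\tau(f)$ is a fixed linear combination of rotation-averaged autocorrelations of one sampled copy, at lags shorter than 2. For well-separated placements these equal the corresponding values of $A_{f,s}$. Proposition III.1 estimates them with mean squared error $C\sigma^6/N$. A minimum-distance estimator over $\Theta_{\rm rot}$ completes the proof. ∎

### G. Proof of Theorem V.3

**The estimator.** Regard all sequences as indexed by $\mathbb Z$, so that $z=x*s$. For $x'\in\Theta_{\rm id}$, the polynomial $\sum_jx'[j]\zeta^j$ has modulus at least $\kappa/2$ on a fixed annulus around the unit circle. So $x'$ has a convolution inverse $v'$ with $|v'[i]|\le C\theta^{|i|}$, for a fixed $\theta<1$. Put $w=v'*z$, and define

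$$\mathcal D(x')=\sum_{a=0}^{L-1}\sum_{j\in\mathbb Z}\frac1{(1+|j|)^2}\,\bigg|\frac1N\sum_tz[t+j]\Big(w[t]w[t+a]-\mathbf 1_{a=0}\,w[t]\Big)\bigg|.$$

For $x'=x$ we have $w=s$, and non-overlap gives $\mathcal D(x)=0$. Choosing a filter that restores a known algebraic property of the input is a classical idea in blind equalization [16]. Here the quadratic constraints are tested against linear functions of $z$, so only three autocorrelations are involved.

Expand $w=v'*z$, and replace each autocorrelation of $z$ by its estimate $\hat A$. Call the result $\hat{\mathcal D}$. Then $\sup_{x'}|\hat{\mathcal D}-\mathcal D|$ is bounded by a sum of autocorrelation errors with fixed summable weights. By Proposition III.1 and Minkowski's inequality, its $L^2$ norm is at most $C\sigma^3/\sqrt N$. A minimizer $\hat x$ of $\hat{\mathcal D}$ over $\Theta_{\rm id}$ therefore satisfies

$$\mathbb E\,\mathcal D(\hat x)^2\le C\sigma^6/N.$$

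Part 1 and the upper bound in part 3 now follow from the next lemma.

**Lemma A.3.** *Let $x,x'\in\Theta_{\rm id}$ and $\delta=\mathcal D(x')$. For a non-overlapping placement, some circular shift of $x'$ is within $C\sqrt\delta$ of $x$. For a $\beta$-gapped placement, $\|x-x'\|\le C\delta$.*

*Proof.* We may assume that $\delta$ is small. Write $\langle\cdot\rangle$ for the average over the locations $r=r_i$. Put $w_m=w[r+m]$ and $c(m)=\langle w_m\rangle$.

We have $s=v*z$, where the inverse $v$ of $x$ decays exponentially. The definition of $\mathcal D$ therefore gives

$$\langle w_mw_{m'}\rangle=\mathbf 1_{m=m'}\,c(m)+O(\delta)\qquad(|m|,|m'|\le L,\ |m-m'|<L).\tag{A.15}$$

*Positivity.* Fix $0\le k\le L$. Put $e_j=w_{k-j}$ for $0\le j<L$, and $e_*=1-\sum_je_j$. By (A.15) and linearity,

$$\langle e_ae_b\rangle=\mathbf 1_{a=b}\langle e_a\rangle+O(\delta)$$

for all indices $a,b$, including $*$. In particular, the numbers $c(k-j)$ and $b_k:=\langle e_*\rangle$ are at least $-C\delta$.

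Since $z=x'*w$, we have $z[r+k]=\sum_jx'[j]e_j$. For $k<L$, non-overlap also gives $z[r+k]=x[k]$. Thus $\sum_j(x'[j]-x[k])e_j-x[k]e_*=0$. Squaring and averaging,

$$\sum_{j=0}^{L-1}c(k-j)\,(x'[j]-x[k])^2+b_k\,x[k]^2=O(\delta)\qquad(0\le k<L).\tag{A.16}$$

Every term is at least $-C\delta$, so every term is $O(\delta)$. As $|x[k]|\ge\kappa$, we get $b_k=O(\delta)$. Considering $b_{L-1}$ and $b_k-b_{k-1}$ gives

$$\sum_{m=0}^{L-1}c(m)=1+O(\delta),\qquad c(k)=c(k-L)+O(\delta)\quad(1\le k<L).\tag{A.17}$$

So some $m\in\{0,\dots,L-1\}$ has $c(m)\ge1/(2L)$. If $m\ge1$, then also $c(m-L)\ge1/(4L)$. The corresponding terms of (A.16) give $(x'[k-m\bmod L]-x[k])^2\le C\delta$ for every $k$. This is the first claim.

*Using the gaps.* The entry $z[r+L]$ equals $x[0]$ if a copy starts there, and is zero otherwise. Apply (A.15) at $k=L$, then (A.17), then (A.15) at $k=0$:

$$\begin{aligned}(1-\beta)x[0]^2\ge\langle z[r+L]^2\rangle&=\sum_{j=0}^{L-1}c(L-j)x'[j]^2+O(\delta)\\&\ge\sum_{j=1}^{L-1}c(-j)x'[j]^2-C\delta\\&\ge x[0]^2-c(0)x'[0]^2-C\delta.\end{aligned}$$

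Hence $c(0)\ge\beta\kappa^4/2$. The terms $j=k$ of (A.16) now give $\|x-x'\|^2\le C\delta$.

*From square root to linear.* Put $u=w-s=v'*(x-x')*s$. Then $\|u\|_\infty^2\le C\|x-x'\|^2\le C\delta$. At each location, $w_0=1+u[r]$, and $w_m=u[r+m]$ for $0<|m|<L$. Therefore

$$\langle w_0^2-w_0\rangle=c(0)-1+O(\delta),\qquad\langle w_0w_m\rangle=c(m)+O(\delta)\quad(0<|m|<L).$$

Both left sides are $O(\delta)$ by (A.15). So $c(m)=\mathbf 1_{m=0}+O(\delta)$ for $|m|<L$. Finally,

$$x[k]=\langle z[r+k]\rangle=\sum_jx'[j]\,c(k-j)=x'[k]+O(\delta).\qquad∎$$

**Lower bounds.** The signal $x=(2L,1,\dots,1)$ and its reversal $\check x=(1,\dots,1,2L)$ are distinct elements of $\Theta_{\rm id}$. Part 2 follows from Proposition IV.2 with $\rho=\delta_0$ and Le Cam's two-point bound.

For part 3, place $x$ at $0,L,\dots,(N-1)L$, or place $\check x$ at $1,L+1,\dots,(N-1)L+1$. Both placements fit, because $M>N$. The two noiseless measurements differ only at the entries $0$ and $NL$. Their noisy laws therefore have Kullback–Leibler divergence $4L^2/\sigma^2$ for every $N$, and Le Cam's bound applies once $\sigma\ge C$.

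The final assertion of the theorem combines part 1 with part 2 for $D=L+1$. ∎
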